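# Short Proofs for Differentially Private Optimization under a Quantile Loss Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the guarantees of Chen & Chua (2023) for $(\varepsilon,\delta)$-differentially private (DP) learning with a convolution-smoothed quantile loss. Our main result is an elementary proof of their bound $O(\max\{\sqrt{d/n},\sqrt{d\ln(1/\delta)/(n\varepsilon)}\})$ on the estimation error of objective perturbation, with the same dependence on the curvature and the confidence level. We evaluate the empirical gradient at finitely many fixed points and apply monotonicity once. The only probabilistic tool is the scalar Hoeffding inequality, and no empirical process or auxiliary minimizer appears. We also give short proofs of their upper and lower bounds on the excess generalization risk. Two of the original statements need a condition that their proofs use, and we show by examples that they fail without it.

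## 1. Introduction

In linear prediction under the $r$-th quantile loss $c(u):=ru^++(1-r)(-u)^+$, a parameter $\theta\in\mathbb R^d$ pays $\ell(\theta;x,y):=c(y-\theta^\top x)$ on a record $(x,y)$. A learner sees a dataset $\mathcal D$ of $n$ independent records from an unknown law $\mathbb P$ and tries to approach a minimizer $\theta^*$ of $\mathcal L(\theta):=\mathbb E\,\ell(\theta;x,y)$. Its output $\widehat\theta$ is judged by the *excess generalization risk* $\mathcal L(\widehat\theta)-\mathcal L(\theta^*)$ or by the *estimation error* $\|\widehat\theta-\theta^*\|$.

Chen & Chua (2023) treated this problem under differential privacy. They smoothed the loss by convolution, as in Fernandes et al. (2021), and then ran noisy stochastic gradient descent (DP-SGD) or objective perturbation (OP). Their Theorems 3.4, 3.6 and 3.7 concern the excess risk. Their analysis culminates in Theorem 4.5, which bounds the estimation error of OP and has the longest proof. We call it the main theorem.

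That proof connects $\theta^*$ to the private estimator through two auxiliary minimizers. The smoothing bias is obtained from a cubic inequality, one branch of which must be excluded separately. The sampling error is handled as in He et al. (2023): the objective is localized, and the resulting empirical process is bounded by symmetrization, the Ledoux–Talagrand contraction inequality, a covering and a Chernoff bound. A standard variant replaces the last two steps by the bounded differences inequality, but it still needs localization, symmetrization and contraction.

An older line of work relies on convexity instead. In dimension one, a sample quantile is located by checking a monotone function at two fixed points (Serfling 1980, Theorem 2.3.2). In fixed higher dimension, Pollard (1991), Niemiro (1992) and Hjort & Pollard (1993) use convexity to turn control at finitely many points into a locally uniform approximation, from which they locate the minimizer. These works are the closest to ours, and the idea of testing a convex problem at finitely many points comes from them.

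### 1.1. Our Contributions

Our principal contribution is a $d$-dimensional form of the two-point argument that needs no uniform approximation (Section 4). We place test points so that their expected gradients point along the directions of a coarse net. One monotonicity inequality then bounds the estimator, for every value of the privacy noise at once. This proves the main theorem (Theorem 4.4 below) without its assumptions that the features are standardized and that $\delta\asymp n^{-w}$. The proof is Appendix B.1–B.3, and the only result it uses from Section 3 is the gradient formula (1).

Secondly, we prove the three risk theorems (Section 3). For these we shorten known methods and claim no new one. We remove the light-tail condition on the kernel for OP and the factor $\ln d$ in the lower bound.

Lastly, we make two hypotheses precise. The main theorem needs a sufficiently large sample, as its original proof assumes. The range of $\varepsilon$ printed in part 2 of the original Theorem 3.6 must be replaced by the range its proof requires. Appendix C gives counterexamples to the literal statements.

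**Notation:** Norms are Euclidean, and $\mathcal B(B)$ is the centered ball of radius $B$. Throughout, $0<r<1$, $x\in\mathcal B(B_x)$, $\theta^*\in\mathcal B(B_\theta)$ and $L:=\max\{r,1-r\}B_x$. We write $z=(x,y)$ for a record. Constants in $\lesssim$ and $\asymp$ depend only on $B_x$, $B_\theta$, the kernel, the constant $l_1$ of Assumption 4.1, and constants implicit in the hypotheses.

## 2. Preliminaries

**Definition 2.1** (Differential privacy). An algorithm $\pi$ is $(\varepsilon,\delta)$-DP if $\Pr[\pi(\mathcal D)\in S]\le e^\varepsilon\Pr[\pi(\mathcal D')\in S]+\delta$ for all events $S$ and all datasets $\mathcal D,\mathcal D'$ differing in one record.

**Definition 2.2** (Strong monotonicity). A map $g:\mathbb R^d\to\mathbb R^d$ is $\alpha$-strongly monotone if $\langle g(v)-g(v'),v-v'\rangle\ge\alpha\|v-v'\|^2$ for all $v,v'$. The gradient of an $\alpha$-strongly convex function has this property.

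**Lemma 2.3** (Hoeffding 1963). *The average of $n$ independent random variables in $[-L,L]$ exceeds its mean by more than $s>0$ with probability at most $\exp(-ns^2/(2L^2))$.*

For an algorithm $\pi$ with output $\widehat\theta$, put $\mathcal R(\pi;\mathbb P):=\mathbb E\,\mathcal L(\widehat\theta)-\mathcal L(\theta^*)$, where the expectation covers both the data and the algorithm. Statements about $\mathcal R$ presuppose that $\mathcal L$ is finite.

## 3. Private Algorithms with Convolution Smoothing

We keep the algorithms and tuning of Chen & Chua (2023). They deduce privacy from Bassily et al. (2020) and Kifer et al. (2012). Our subject is accuracy, and we neither use nor reprove those privacy statements.

### 3.1. Convolution Smoothing

**Condition 1** (Kernel). The kernel $K$ is a symmetric probability density with $\overline K:=\sup K<\infty$ and a finite second moment.

Let $V\sim K$ be independent of everything else, with distribution function $\mathcal K$ and moments $\kappa_j:=\mathbb E|V|^j$. For $h>0$, set $c_h(u):=\mathbb E\,c(u+hV)$ and $\ell_h(\theta;z):=c_h(y-\theta^\top x)$. Let $\mathcal L_h$ and $\widehat{\mathcal L}_h$ be the population and sample means of $\ell_h$. Since $c_h'(u)=r-\Pr[u+hV<0]$,

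$$\nabla\ell_h(\theta;z)=\Big[\mathcal K\Big(\frac{\theta^\top x-y}{h}\Big)-r\Big]x. \tag{1}$$

In particular, $\ell_h$ is convex and $L$-Lipschitz in $\theta$.

**Lemma 3.1.** *For all $u$,*
$$0\le c_h(u)-c(u)\le\min\Big\{\frac{\kappa_1h}{2},\frac{\kappa_2h^2}{8|u|}\Big\}.$$
*If $0<\eta\le 2h/(\overline KB_x^2)$, the map $\theta\mapsto\theta-\eta\nabla\ell_h(\theta;z)$ is nonexpansive.*

The first claim comes from symmetry, which Chen & Chua (2025) also exploit for pointwise approximation bounds. The second is a special case of a lemma of Hardt et al. (2016).

Both risk bounds start from the usual stability comparison (Bousquet & Elisseeff 2002, Zhang 2003). Let $z_1,\dots,z_m\sim\mathbb P$. Suppose each $\theta^{(i)}$ is distributed as the output of $\pi$ and is independent of $z_i$. Then $\mathbb E\,\mathcal L(\widehat\theta)\le\mathbb E\,\ell_h(\theta^{(i)};z_i)$. Hence, for any random vector $\bar\theta$,

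$$\mathcal R(\pi;\mathbb P)\le\frac1m\sum_{i=1}^m\mathbb E\Big[\ell_h(\bar\theta;z_i)-\ell_h(\theta^*;z_i)+L\|\theta^{(i)}-\bar\theta\|\Big]+\beta_h, \tag{2}$$

where $\beta_h:=\mathcal L_h(\theta^*)-\mathcal L(\theta^*)$.

### 3.2. DP-Stochastic Gradient Descent

**Algorithm 1 (DP-SGD).** Let $\sigma^2=8L^2\ln(1/\delta)/\varepsilon^2$ and $\theta_1=0$. With independent uniform indices $I_t\in\{1,\dots,n\}$ and noises $w_t\sim\mathcal N(0,\sigma^2\mathbf I)$, iterate
$$\theta_{t+1}=\theta_t-\eta\big(\nabla\ell_h(\theta_t;z_{I_t})+w_t\big).$$
Return the average of $\theta_1,\dots,\theta_{n^2}$.

The target rate is
$$\psi:=\max\Big\{\frac1{\sqrt n},\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}\Big\}.$$

**Theorem 3.2** (Chen & Chua 2023, Theorem 3.4). *Let $S:=2L^2n^3+(d\sigma^2+L^2+\kappa_1\overline KB_x^2/2)n^2+2L^2n$. With $\eta=B_\theta/\sqrt S$ and $h=\eta\overline KB_x^2/2$,*
$$\mathcal R(\text{DP-SGD};\mathbb P)\le B_\theta\sqrt S/n^2\lesssim\psi.$$

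The proof uses the coupling of Hardt et al. (2016) and Bassily et al. (2019), summed over the replaced record so that the stability bound is deterministic.

### 3.3. Objective Perturbation

**Algorithm 2 (OP).** Let $\sigma^2=L^2(8\ln(2/\delta)+4\varepsilon)/\varepsilon^2$ and draw $b\sim\mathcal N(0,\sigma^2\mathbf I)$. Given $\lambda>0$, set $h=\overline KB_x^2/(\lambda n\varepsilon)$ and return
$$\widehat\theta(b):=\arg\min_{\theta\in\mathbb R^d}\ \widehat{\mathcal L}_h(\theta)+\lambda\|\theta\|^2+\frac{b^\top\theta}{n}.$$

**Theorem 3.3** (Chen & Chua 2023, Theorem 3.6, with the range in part 2 corrected). *The explicit bounds below hold for all privacy parameters. The rates are for $\varepsilon\lesssim1$ and $\delta\le1/2$.*

1. *If $\lambda^2B_\theta^2=\frac{2L^2}{n}+\frac{d\sigma^2}{n^2}+\frac{\kappa_1\overline KB_x^2}{2n\varepsilon}$, then*
$$\mathcal R(\mathsf{OP};\mathbb P)\le2\lambda B_\theta^2\lesssim\max\Big\{\frac1{\sqrt{n\varepsilon}},\frac{\sqrt{d\ln(1/\delta)}}{n\varepsilon}\Big\}.$$
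2. *If $M:=\mathbb E\,|y-\theta^{*\top}x|^{-1}<\infty$ and $\lambda^2B_\theta^2=\frac{2L^2}{n}+\frac{d\sigma^2}{n^2}$, then*
$$\mathcal R(\mathsf{OP};\mathbb P)\le2\lambda B_\theta^2+\kappa_2Mh^2/8.$$
*This is $\lesssim(1+M)\psi$ whenever $n\varepsilon^4+d\ln(1/\delta)\varepsilon^2\gtrsim1$.*

After completing a square, OP is regularized risk minimization with a random center, so the leave-one-out argument of Zhang (2003) applies directly.

The range in part 2 is equivalent to $\psi\gtrsim1/(n\varepsilon^2)$, which is what the original proof asks for. The printed range $\varepsilon^4+d\ln(1/\delta)\varepsilon^2\gtrsim1/n$ is too wide (Appendix C.1).

### 3.4. Lower Bounds

**Theorem 3.4.** *Let $\underline r:=\min\{r,1-r\}$. For every $(\varepsilon,\delta)$-DP algorithm $\pi$, there is a law $\mathbb P$ on $\mathcal B(B_x)\times\mathbb R$ with $\theta^*\in\mathcal B(B_\theta)$ and*
$$\mathcal R(\pi;\mathbb P)\ge\frac{\underline rB_xB_\theta}{4}\max\bigg\{\sqrt{\frac{r(1-r)}{n}},\ \min\Big\{\frac2{\sqrt d},\frac{\sqrt d}{n(\varepsilon+\delta)}\Big\}\bigg\}.$$

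For fixed $r$, $\delta\le\varepsilon$ and $d\le n\varepsilon$, this is $\Omega(\max\{1/\sqrt n,\sqrt d/(n\varepsilon)\})$. The supremum in the original Theorem 3.7 does not restrict $\theta^*$, so that statement follows for all parameters by enlarging $B_\theta$.

Such rates are known for generalized linear losses (Song et al. 2021, Arora et al. 2022). Our proof uses the private Assouad method (Acharya et al. 2021).

## 4. Application to Private Quantile Regression

Now let $y=\theta^{*\top}x+\xi$, where the conditional distribution function $F_x$ of $\xi$ given $x$ satisfies $F_x(0)=r$.

**Assumption 4.1.** Each $F_x$ has an $l_1$-Lipschitz density $f_x$ with $f_x(0)\ge\underline f>0$. Moreover, $\mathbb E[xx^\top]\succeq\rho_1\mathbf I$ with $\rho_1>0$.

Put $\mu:=\rho_1\underline f$. We study the map

$$g(v):=\nabla\widehat{\mathcal L}_h(\theta^*+v)+2\lambda(\theta^*+v).$$

It does not depend on $b$ and is $2\lambda$-strongly monotone. The first-order condition for OP reads

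$$g\big(\widehat\theta(b)-\theta^*\big)=-b/n. \tag{3}$$

In dimension one, $g(-R)<0<g(R)$ traps the zero of $g$ in $[-R,R]$. In dimension $d$, we replace the two signs by a maximal set $N$ of unit vectors with pairwise distances greater than $1$. The balls of radius $1/2$ around these vectors are disjoint and lie in $\mathcal B(3/2)$. By maximality, every unit vector is within distance $1$ of some $u\in N$, and so has inner product at least $1/2$ with it. Thus

$$|N|\le3^d,\qquad\max_{u\in N}\langle u,v\rangle\ge\tfrac12\|v\|\quad\text{for all }v\in\mathbb R^d. \tag{4}$$

**Lemma 4.2.** *Let $g$ be any $2\lambda$-strongly monotone map, and let $\tau,R>0$. Suppose that for each $u\in N$ there is $v_u\in\mathcal B(R)$ with $\|g(v_u)-\tau u\|\le\tau/4$. Then*
$$\|v\|\le5R+\frac{\|g(v)\|^2}{2\lambda\tau}\qquad\text{for all }v\in\mathbb R^d.$$

The lemma is deterministic, and its conclusion is global, so no localization is needed. To find the points $v_u$, we invert the linear part of $\mathbb Eg$. The scale $\tau$ must dominate the errors from sampling, regularization and smoothing. For $\gamma\in(0,1)$, set

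$$s:=L\sqrt{\frac{2(d\ln9+\ln(1/\gamma))}{n}},\qquad\tau:=16s+16\lambda B_\theta+4l_1B_x\kappa_2h^2. \tag{5}$$

**Lemma 4.3.** *Suppose Assumption 4.1 holds and $4l_1B_x^3\tau\le\mu^2$. With probability at least $1-\gamma$, the hypothesis of Lemma 4.2 holds with $R=\tau/\mu$.*

The test points are fixed before the data are drawn, so Lemma 2.3 suffices. Combining the two lemmas with (3) gives the main theorem.

**Theorem 4.4** (Main theorem; part 2 is Chen & Chua 2023, Theorem 4.5). *Suppose Assumption 4.1 holds, and let $\gamma\in(0,1)$.*

1. *If $4l_1B_x^3\tau\le\mu^2$, then with probability at least $1-\gamma$ over $\mathcal D$, simultaneously for all $b$,*
$$\|\widehat\theta(b)-\theta^*\|\le\frac{5\tau}{\mu}+\frac{\|b\|^2}{32B_\theta\lambda^2n^2}. \tag{6}$$
2. *Let $\delta\le1/2$. Let $\lambda^2\asymp\frac1{n\varepsilon}+\frac{d\sigma^2}{n^2}$, or let $\lambda$ be as in part 1 of Theorem 3.3. There is a constant $c_0>0$ such that, if $n$ is large enough that*
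$$\sqrt{\frac{d+\ln(1/\gamma)}{n}}+\lambda\le c_0\mu^2, \tag{7}$$
*then with probability at least $1-\gamma$ over $\mathcal D$,*
$$\mathbb E_b\|\widehat\theta(b)-\theta^*\|\lesssim\frac1{\rho_1\underline f}\max\bigg\{\sqrt{\frac{d+\ln(1/\gamma)}{n}},\sqrt{\frac{d\ln(1/\delta)}{n\varepsilon}}\bigg\}. \tag{8}$$

Condition (7) spells out the large-sample step of the original proof. In their Appendix B.3, Chen & Chua discard a term of order $l_1B_x^3r_0^3$ against $\mu r_0^2$, where the radius $r_0$ has the order of the left side of (7) divided by $\mu$. Up to constants, that comparison is (7). Without a sample-size condition, (8) is false (Appendix C.2).

## 5. Conclusions and Future Directions

The estimation guarantee for private quantile regression follows from a first-order expansion, concentration at fixed points and one monotonicity inequality. Lemma 4.2 does not require $g$ to be a gradient, so it may also be useful for monotone estimating equations. Our union bound produces the term $\sqrt{d/n}$, as in the original theorem. Contraction arguments can remove the explicit $d$ from this term for bounded features, and we do not know an equally short way to do so with test points.

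## A. Proofs for Section 3

### A.1. Proof of Lemma 3.1

*Proof.* We have $c(u)=|u|/2+(r-1/2)u$ and $(|u+a|+|u-a|)/2=\max\{|u|,|a|\}$. By symmetry of $V$,
$$c_h(u)-c(u)=\tfrac12\,\mathbb E\,(h|V|-|u|)^+.$$
The bounds follow from $(a-|u|)^+\le\min\{a,a^2/(4|u|)\}$ for $a\ge0$.

The function $\mathcal K$ is nondecreasing and $\overline K$-Lipschitz. So (1) gives $\nabla\ell_h(\theta;z)-\nabla\ell_h(\theta';z)=\alpha xx^\top(\theta-\theta')$ for some $\alpha\in[0,\overline K/h]$. The eigenvalues of $\mathbf I-\eta\alpha xx^\top$ lie in $[-1,1]$. □

### A.2. Proof of Theorem 3.2

*Proof.* Use (2) with $m=n$ and with $\bar\theta$ the output. Expanding one update gives
$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\mathbb E\|\theta_t-\theta^*\|^2-2\eta\,\mathbb E\big[\widehat{\mathcal L}_h(\theta_t)-\widehat{\mathcal L}_h(\theta^*)\big]+\eta^2(L^2+d\sigma^2).$$
Summing over $t\le n^2$ and using convexity,
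$$\mathbb E\big[\widehat{\mathcal L}_h(\bar\theta)-\widehat{\mathcal L}_h(\theta^*)\big]\le\frac{B_\theta^2}{2\eta n^2}+\frac{\eta(L^2+d\sigma^2)}2.$$

Let $\theta^{(i)}$ be the output when $z_i$ is replaced by an independent copy, with the same indices and noises. By Lemma 3.1, step $t$ can increase $\|\theta_t^{(i)}-\theta_t\|$ only for $i=I_t$, and then by at most $2\eta L$. Hence $\sum_i\|\theta^{(i)}_t-\theta_t\|\le2\eta L(t-1)$. Averaging over $t$ gives $\sum_i\|\theta^{(i)}-\bar\theta\|\le\eta Ln^2$.

Since $\beta_h\le\kappa_1h/2$, inequality (2) yields
$$\mathcal R\le\frac{B_\theta^2}{2\eta n^2}+\eta\Big(\frac{L^2+d\sigma^2}2+L^2n+\frac{\kappa_1\overline KB_x^2}4\Big)\le\frac{B_\theta^2}{2\eta n^2}+\frac{\eta S}{2n^2}=\frac{B_\theta\sqrt S}{n^2}.\qquad\square$$

### A.3. Proof of Theorem 3.3

*Proof.* Put $Q(\theta):=n\lambda\|\theta+b/(2n\lambda)\|^2$, so that OP minimizes $Q+\sum_{j\le n}\ell_h(\cdot;z_j)$. Draw $m=n+1$ independent records. Let $\bar\theta$ minimize $Q+\sum_{j\le m}\ell_h(\cdot;z_j)$, and let $\theta^{(i)}$ minimize the same function with the $i$-th loss omitted.

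The latter function is $2n\lambda$-strongly convex and has gradient $-\nabla\ell_h(\bar\theta;z_i)$ at $\bar\theta$. Thus $\|\theta^{(i)}-\bar\theta\|\le L/(2n\lambda)$. Since $Q\ge0$, optimality of $\bar\theta$ gives $\sum_i[\ell_h(\bar\theta;z_i)-\ell_h(\theta^*;z_i)]\le Q(\theta^*)$. By (2),
$$\mathcal R\le\frac{\mathbb E\,Q(\theta^*)}n+\frac{L^2}{2n\lambda}+\beta_h\le\lambda B_\theta^2+\frac1\lambda\Big(\frac{d\sigma^2}{4n^2}+\frac{L^2}{2n}\Big)+\beta_h.$$
Lemma 3.1 gives $\beta_h\le\kappa_1\overline KB_x^2/(2\lambda n\varepsilon)$ for part 1 and $\beta_h\le\kappa_2Mh^2/8$ for part 2. This proves both explicit bounds.

For the rates, use $\sigma^2\asymp\ln(1/\delta)/\varepsilon^2$. In part 2 we have $\lambda\asymp\psi$, and $h^2\lesssim1/(n\varepsilon^2)\lesssim\psi$ in the stated range. □

### A.4. Proof of Theorem 3.4

*Proof.* Fix $k\le d$ and $0<p\le1/k$, and put $a:=B_\theta/\sqrt k$. For $\nu\in\{\pm1\}^k$, let $\mathbb P_\nu$ give mass $p$ to each record $(B_xe_j,B_xa\nu_j)$, $j\le k$, where $e_j$ is the $j$-th basis vector. Split the remaining mass between $(B_xe_1,-B_xa)$ and $(B_xe_1,B_xa)$ in proportions $r$ and $1-r$.

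The risk from the remaining mass is minimal whenever $|\theta_1|\le a$. Hence $\theta^*=a\sum_{j\le k}\nu_je_j$ is a minimizer, and
$$\mathcal L(\theta)-\mathcal L(\theta^*)\ge p\,\underline rB_x\sum_{j\le k}|\theta_j-a\nu_j|.$$

Suppose that flipping one sign of $\nu$ changes the law of the output by at most $1/2$ in total variation (TV). Since $|\theta_j-a|+|\theta_j+a|\ge2a$, the expected errors in coordinate $j$ before and after flipping $\nu_j$ sum to at least $a$. Averaging over $\nu$ gives
$$\max_\nu\mathcal R(\pi;\mathbb P_\nu)\ge\underline rB_xB_\theta\,p\sqrt k/2.$$
The theorem follows once we verify the TV bound for two choices of $(k,p)$.

1. Take $k=d$ and $p=\min\{1/d,1/(2n(\varepsilon+\delta))\}$. By privacy, changing one record changes the output law by at most $1-e^{-\varepsilon}+\delta\le\varepsilon+\delta$ in TV. The two samples can be coupled to differ in $np$ records on average. So the TV distance is at most $np(\varepsilon+\delta)\le1/2$.

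2. Take $k=1$ and $p=\frac12\sqrt{r(1-r)/n}$. The two record laws are Bernoulli with parameters $q+p$ and $q:=(1-p)r$. Their $\chi^2$-divergence is $p^2/(q(1-q))\le1/(2n)$. The inequalities $\mathrm{TV}(P^n,P'^n)^2\le\frac n2\mathrm{KL}(P\|P')\le\frac n2\chi^2(P\|P')$ (Tsybakov 2009, Section 2.4) bound the TV distance between the samples, and hence between the outputs, by $1/2$. □

## B. Proofs for Section 4

### B.1. Proof of Lemma 4.2

*Proof.* By (4), choose $u\in N$ with $\langle u,v\rangle\ge\|v\|/2$. Then $\langle g(v_u),v\rangle\ge\tau\|v\|/4$ and $\|g(v_u)\|\le5\tau/4$. By strong monotonicity,
$$\frac\tau4\big(\|v\|-5R\big)\le\langle g(v_u),v-v_u\rangle\le\langle g(v),v-v_u\rangle-2\lambda\|v-v_u\|^2\le\frac{\|g(v)\|^2}{8\lambda}.\qquad\square$$

### B.2. Proof of Lemma 4.3

*Proof.* Let $H:=\mathbb E[f_x(0)xx^\top]+2\lambda\mathbf I\succeq\mu\mathbf I$. This matrix is finite, because
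$$1\ge\int(f_x(0)-l_1|t|)^+\,dt=f_x(0)^2/l_1. \tag{9}$$
Take the deterministic points $v_u:=\tau H^{-1}u$, which lie in $\mathcal B(\tau/\mu)$.

*The mean.* Fix $v$ and put $W:=v^\top x-hV$. Since $\mathcal K((v^\top x-\xi)/h)=\Pr[\xi\le W\mid x,\xi]$ and $\mathbb EV=0$, formula (1) gives
$$\mathbb Eg(v)-Hv=2\lambda\theta^*+\mathbb E\big[\big(F_x(W)-r-f_x(0)W\big)x\big].$$
By Taylor's theorem, $|F_x(W)-r-f_x(0)W|\le l_1W^2/2$. Also $\mathbb EW^2\le\kappa_2h^2+B_x^2\|v\|^2$. At $v=v_u$ we obtain
$$\|\mathbb Eg(v_u)-\tau u\|\le2\lambda B_\theta+\frac{l_1B_x\kappa_2h^2}2+\frac{l_1B_x^3\tau^2}{2\mu^2}\le\frac\tau4-2s.$$
Indeed, the first two terms sum to $\tau/8-2s$ by (5), and the third is at most $\tau/8$ by hypothesis.

*The fluctuation.* For $u,w\in N$, Lemma 2.3 applied to the variables $\langle w,\nabla\ell_h(\theta^*+v_u;z_i)\rangle$ gives
$$\Pr\big[\langle w,g(v_u)-\mathbb Eg(v_u)\rangle>s\big]\le\gamma\,9^{-d}.$$
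There are at most $9^d$ pairs, so with probability at least $1-\gamma$ none of these events occurs. Then (4) gives $\|g(v_u)-\mathbb Eg(v_u)\|\le2s$ for every $u\in N$. Adding the two bounds finishes the proof. □

### B.3. Proof of Theorem 4.4

*Proof.* On the event of Lemma 4.3, apply Lemma 4.2 to $v=\widehat\theta(b)-\theta^*$. By (3) and $\tau\ge16\lambda B_\theta$, we get (6).

Part 2 is a substitution. Let $a:=\sqrt{(d+\ln(1/\gamma))/n}$, and let $\omega$ be the maximum in (8). Since $\delta\le1/2$,
$$q:=\frac{d\sigma^2\varepsilon}n=L^2\Big(\frac{8d\ln(2/\delta)}{n\varepsilon}+\frac{4d}n\Big)\lesssim\omega^2.$$
Either choice of $\lambda$ satisfies
$$\frac{1+q}{n\varepsilon}\lesssim\lambda^2\lesssim\frac1n+\frac{1+q}{n\varepsilon}. \tag{10}$$

By (9), $\mu\le B_x^2\sqrt{l_1}\lesssim1$, so (7) with $c_0\le1$ gives $\lambda\lesssim1$. By (10), $h^2\asymp(\lambda n\varepsilon)^{-2}\lesssim1/(n\varepsilon)\lesssim\lambda^2\lesssim\lambda$. Hence $\tau\lesssim a+\lambda$, and part 1 applies when $c_0$ is small enough.

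Next, $1/(n\varepsilon)\lesssim\min\{1,\omega^2\}$, so (10) gives $\lambda\lesssim\omega$ and therefore $\tau\lesssim\omega$. Finally,
$$\frac{\mathbb E\|b\|^2}{\lambda^2n^2}=\frac q{\lambda^2n\varepsilon}\lesssim\frac q{1+q}\le\sqrt q\lesssim\omega\lesssim\frac\omega\mu.$$
Taking the expectation of (6) over $b$ proves (8). □

## C. Counterexamples to the Literal Statements

These examples are not used in the proofs. Both have $d=1$, $x\equiv1$, $B_x=B_\theta=1$ and $\theta^*=0$.

### C.1. The Range of $\varepsilon$ in Theorem 3.3

Take the Gaussian kernel, with distribution function $\Phi$, and let $r=\Phi(2)$. Fix $\delta$ and $C>0$, and let $\varepsilon=C/\sqrt n$. The printed condition $\varepsilon^4+d\ln(1/\delta)\varepsilon^2\gtrsim1/n$ holds, and $\psi\asymp n^{-1/2}$. Under the tuning of part 2, $\lambda\to0$, $\sigma/n\to0$, and $h$ tends to a constant $h_0>0$.

Put $a=h_0/2$. Let $y$ have density $2r|y|/a^2$ on $[-a,0]$ and $2(1-r)y/a^2$ on $[0,a]$. Then $\theta^*=0$ and $M=2/a<\infty$. At $\theta=h_0$, the derivative of the OP objective is at most
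$$\Phi\Big(\frac{3h_0}{2h}\Big)-\Phi(2)+2\lambda h_0+\frac bn.$$
This tends in probability to $\Phi(3/2)-\Phi(2)<0$, so $\widehat\theta>h_0$ with probability tending to one. Since $\mathcal L$ has slope $1-r$ on $[a,\infty)$, we get $\liminf_n\mathcal R\ge(1-r)h_0/2>0$. The risk is therefore not $O(\psi)$.

### C.2. The Sample-Size Condition in Theorem 4.4

Take the uniform kernel on $[-1,1]$, $r=1/2$, $\varepsilon=1$, $\delta=1/n$, and standard Cauchy $y$. Assumption 4.1 holds, and $\lambda\asymp h\asymp n^{-1/2}$.

Let $E$ be the event that all $y_i>1/\lambda$, and put $\gamma:=\Pr[E]/2$. Since $\Pr[y>1/\lambda]\asymp\lambda$, we have $\ln(1/\gamma)\lesssim n\ln n$. The right side of (8) is thus $O(\sqrt{\ln n})$.

On $E$, for large $n$, the derivative of the OP objective at $1/(8\lambda)$ equals $-1/4+b/n$, which is negative whenever $b\le0$. Hence $\mathbb E_b|\widehat\theta(b)|\ge1/(16\lambda)\asymp\sqrt n$ on an event of probability greater than $\gamma$. So (8) cannot hold for all $n$ and $\gamma$ with a single constant.
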